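# Opinion Maximization with an Unknown Time Horizon: A Threshold at 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the following question about opinion maximization in the Friedkin–Johnsen model: *how many seed sets must a campaigner prepare so that, whatever the time horizon, one of them attains an α fraction of the optimal score?* The algorithms of Saha, Ke, Khan and Lakshmanan compute a seed set for one given horizon. We show how far this dependence can be removed.

For the cumulative score on $n$ users, the worst-case answer is $\Theta(\log n)$ for every fixed $\alpha<3/4$, and $\exp(n^{1/2+o(1)})$ for every fixed $\alpha\in(3/4,1)$. In our hard directed network, each seed set reaches ratio $3/4+\varepsilon$ at no more than $2/\varepsilon^2$ of the first $\exp(\Omega_\varepsilon(\sqrt n))$ horizons. The upper bound near $3/4$ is existential. For ratio $1-1/e-\varepsilon$, a randomized algorithm finds $O_\varepsilon(\log n)$ sets in expected time polynomial in $n$ and the largest horizon, without reading the initial opinions.

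For the plurality and Copeland scores with a fixed number of candidates, the answer is $\exp(\Theta(n))$ at every fixed positive ratio. It becomes $\exp(\Theta(\sqrt{n\log n}))$ under a fixed preference margin $\gamma\le1/16$. All lower bounds are unconditional.

## I. Introduction

Opinion maximization asks for $k$ seed users whose full support spreads best through a social network. Gionis, Terzi and Tsaparas [2] studied it at the equilibrium of the Friedkin–Johnsen (FJ) model [3]. Saha et al. [1] instead count opinions at a given time horizon $t$, using voting-based scores. They obtain a $(1-1/e)$-approximation for the cumulative score and data-dependent guarantees for the plurality and Copeland scores.

However, each guarantee concerns a single horizon. Appendix B of [1] suggests that this matters: the greedy seed sets for $t=5,10,20$ share only 42–61% of their members with the set for $t=30$. A small overlap need not mean a poor score, so it remained possible that a few well-chosen sets serve all horizons. We call such a family a *portfolio* and bound its size. We know of no earlier nontrivial bound.

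**Applications.** A campaigner may know the election date without knowing how many rounds of discussion will precede it. A portfolio is a shortlist from which she can choose once she learns this number. Its size is also the number of answers that an index must store to serve queries about all horizons.

**Challenges and Our Contributions.** Scores need not be monotone in $t$, so rounding $t$ to a geometric grid does not work. Table I summarizes our results.

- **A lower bound above 3/4:** For the cumulative score, beating $3/4$ by a constant can require a new seed set at a constant fraction of the horizons, for stretched-exponentially many horizons (§III).
- **Small portfolios below 3/4:** Logarithmically many sets attain $3/4-\varepsilon$ for all horizons and all initial opinions at once. The ratio of [1], less $\varepsilon$, is attained efficiently (§IV).
- **Lower bounds for votes:** For plurality and Copeland, no constant ratio admits small portfolios. This holds even under the margin condition that [1] uses to analyze its random walks (§V).
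- **Tightness:** The bounds for votes have the right order of exponent. The cumulative exponent is right up to a factor $O(\sqrt{\log n})$ (§VI).

**Table I.** Worst-case portfolio size over all horizons, for at most $n$ users. The ratio, the margin and the number of candidates are fixed.

| Score | Ratio | Size |
|---|---|---|
| Cumulative | $0<\alpha<3/4$ | $\Theta(\log n)$ |
| Cumulative | $3/4<\alpha<1$ | $\exp(\Omega(\sqrt n))$ to $\exp(O(\sqrt{n\log n}))$ |
| Cumulative, weighted undirected | $3/4<\alpha<1$ | $n^{\Theta(1)}$ |
| Plurality or Copeland, margin $0<\gamma\le 1/16$ | $0<\alpha\le1$ | $\exp(\Theta(\sqrt{n\log n}))$ |
| Plurality or Copeland | $0<\alpha\le1$ | $\exp(\Theta(n))$ |

We discuss related work in §VII and open questions in §VIII. The Appendix states the known results that we use.

## II. Preliminaries

### A. Opinion Diffusion Model

Let $V$ be a set of $n\ge2$ users. User $v$ has an initial opinion $b_v\in[0,1]$ of the target candidate, a stubbornness $d_v\in[0,1]$, and in-weights $w_{uv}\ge0$ with $\sum_u w_{uv}=1$. A *seed set* is a set $S$ of $k\ge1$ users, who hold opinion 1 at all times. Every other user starts at $b_v$ and updates by

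$$b_v^{(t+1)}[S]=d_vb_v+(1-d_v)\sum_u w_{uv}\,b_u^{(t)}[S].$$

We say that $v$ *copies* $u$ if $d_v=0$ and $w_{uv}=1$. A user without in-neighbors keeps her opinion. A network is *undirected* if its in-weights are normalized from symmetric edge weights. Opinions of each competitor follow the same rule without seeds, possibly with other parameters.

We use the reverse random walk of [1]. Add an absorbing state $\bar v$ for each user, and put $b_{\bar v}=b_v$. From $v$, the walk moves to $\bar v$ with probability $d_v$, and to $u$ with probability $(1-d_v)w_{uv}$. Let $P$ be the transition matrix of this walk $X_0,X_1,\dots$. Put $Y_t=b_{X_t}$, and let $C_t^S$ indicate that one of $X_0,\dots,X_t$ is in $S$. Conditioning on the first step gives

$$b_v^{(t)}[S]=\mathbb E_v\big[Y_t+(1-Y_t)C_t^S\big].\tag{1}$$

For a function $Z$ of the walk, write $\langle Z\rangle=\sum_{v\in V}\mathbb E_v Z$.

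### B. Voting-based Scores

We write $F_t(S)$ for the target's score at horizon $t$, and $\mathrm{OPT}_t=\max_S F_t(S)$.

**Cumulative Score.** This is $\sum_v b_v^{(t)}[S]=\langle Y_t+(1-Y_t)C_t^S\rangle$. Put $H_t=\max_S\langle C_t^S\rangle$. Then $H_t$ is non-decreasing in $t$, and

$$k\le H_t\le \mathrm{OPT}_t,\qquad \langle Y_t\rangle\le\mathrm{OPT}_t.\tag{2}$$

**Plurality Score.** This counts the users who rate the target strictly above every competitor.

**Copeland Score.** This counts the competitors whom the target beats. The target beats a competitor if more users strictly prefer the target than the reverse.

An instance has *margin* $\gamma$ if every user's opinion of the target differs by at least $\gamma$ from her opinion of each competitor, at every horizon and for every set of at most $k$ seeds. In the notation of [1], this says that $\gamma_v^*\ge\gamma$ throughout.

### C. Problem Formulation

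**Definition 1.** A seed set $S$ is *$\alpha$-good* at $t$ if $F_t(S)\ge\alpha\,\mathrm{OPT}_t$. An *$\alpha$-portfolio* for a set of horizons is a family containing an $\alpha$-good seed set for each of them. By default the horizons are all $t\ge0$.

**Example 1.** Take two pairs of users, where the members of a pair copy each other. In each pair, one member is a *hub*, copied by $D\gg1$ followers. One hub has opinions $1,0,1,\dots$ and the other $0,1,0,\dots$. With $k=1$ and $t\ge1$, the optimal cumulative score is about $2D$. Any fixed seed earns about $D$ at every second horizon, while a random hub earns about $3/4$ of the optimum in expectation.

## III. Cumulative Score: Lower Bounds

### A. Ratios Above 3/4

Two seed sets suffice in Example 1. To force many, we make the hubs display a different word of an error-correcting code at each horizon.

**Lemma 1.** *Let $0<\varepsilon<1/4$. Let $z_1,\dots,z_T\in\{\pm1\}^m$ have coordinate sum zero, with $z_t\cdot z_{t'}\le\varepsilon^2m/2$ for $t\ne t'$. Take $m$ disjoint networks of at most $\ell$ users each. Suppose the $i$-th has a hub whose unseeded opinion at time $t-1$ is $(1-z_t(i))/2$, for $1\le t\le T$.*

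*Give each hub $D=\lceil4\ell/\varepsilon\rceil$ followers who start at 0 and copy it, and set $k=m/2$. Then every seed set is $(3/4+\varepsilon/2)$-good at no more than $2/\varepsilon^2$ of the horizons $1,\dots,T$.*

*Proof.* Seeding the hubs with $z_t(i)=1$ gives all followers opinion 1 at time $t$. Hence $\mathrm{OPT}_t\ge mD$.

Given $S$, choose $m/2$ of the networks that, together with their followers, contain $S$. Let $\sigma(i)=1$ for these and $\sigma(i)=-1$ for the others. Both $\sigma$ and $z_t$ have sum zero. So exactly $(m-\sigma\cdot z_t)/4$ indices have $\sigma(i)=-1$ and $z_t(i)=1$. Their followers have opinion 0 at time $t$, which gives

$$F_t(S)\le m\ell+\frac{D(3m+\sigma\cdot z_t)}4\le\Big(\frac34+\frac\varepsilon4\Big)mD+\frac D4\,\sigma\cdot z_t.$$

Thus $\sigma\cdot z_t\ge\varepsilon m$ whenever $S$ is $(3/4+\varepsilon/2)$-good at $t$. Suppose there are $J$ such horizons, and let $z$ be the sum of their words. By Cauchy–Schwarz,

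$$(\varepsilon mJ)^2\le(\sigma\cdot z)^2\le m\|z\|_2^2\le m\big(Jm+J^2\varepsilon^2m/2\big).$$

Hence $J\le2/\varepsilon^2$. ∎

**Theorem 1.** *Let $0<\varepsilon<1/4$. In each case below there is an instance in which every seed set is $(3/4+\varepsilon)$-good for the cumulative score at no more than $2/\varepsilon^2$ of the horizons $1,\dots,T$.*

*(a) There are at most $n$ users, each copying a single user, and $T=\lfloor\exp(c\,\varepsilon^{9/2}\sqrt n)\rfloor$. Here $c>0$ is absolute and $n\ge n_0(\varepsilon)$.*

*(b) $T\ge2$ is arbitrary and there are $O(\varepsilon^{-5}T\log T)$ users. The network can be chosen acyclic, or weighted undirected.*

*Consequently, for each $T'\le T$, a $(3/4+\varepsilon)$-portfolio for $1,\dots,T'$ has at least $\varepsilon^2T'/2$ sets.*

*Proof.* We first build a code with $L\ge2$ words. Draw $L$ independent uniform vectors in $\{\pm1\}^{h_0}$, where $h_0=\lceil64\varepsilon^{-4}\ln L\rceil$. By Hoeffding's inequality, a given pair has inner product above $\varepsilon^2h_0/4$ with probability at most $\exp(-\varepsilon^4h_0/32)\le L^{-2}$. Fix an outcome with no such pair, and replace each vector $u$ by $(u,-u)$. This gives words $a_0,\dots,a_{L-1}$ of length $h=2h_0$, with sum zero and pairwise inner products at most $\varepsilon^2h/4$.

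**(a)** Let $x$ be a large integer and $L=2x$. By the prime number theorem, we can choose $R=\lceil x/(2\ln x)\rceil$ primes in $(x,2x]$.

For each chosen prime $p$ and each $i\le h$, build a cycle on $\mathbb Z_p$. User $j$ starts at $(1-a_j(i))/2$ and copies user $j+1$. User 0 is the hub. There are $m=Rh=O(\varepsilon^{-4}x)$ cycles, and $z_t$ is the concatenation, over $p$, of the words $a_{(t-1)\bmod p}$.

Let $T\le\exp(\varepsilon^2x/8)$ and $1\le t<t'\le T$. At most $\ln T/\ln x\le\varepsilon^2R/4$ of the primes divide $t'-t$. Each of these contributes $h$ to $z_t\cdot z_{t'}$, and every other prime contributes at most $\varepsilon^2h/4$. So $z_t\cdot z_{t'}\le\varepsilon^2m/2$.

Lemma 1 applies with $\ell=2x$ and uses $O(\varepsilon^{-5}x^2)$ users. Take $x=\Theta(\varepsilon^{5/2}\sqrt n)$.

**(b)** Take $L=\ell=T$, $m=h$ and $z_t=a_{t-1}$. Use paths on $0,\dots,T-1$ in place of cycles, with the last user fully stubborn. Lemma 1 gives the acyclic instance.

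For the undirected instance, give follower edges weight 1 and the path edge $\{j,j+1\}$ weight $\beta^{j+1}$. As $\beta\to\infty$, the finitely many ratios $F_t(S)/\mathrm{OPT}_t$ with $t\le T$ converge to those of the acyclic instance. Choose $\beta$ so that each is within $\varepsilon/2$ of its limit. ∎

**Remark.** The same continuity argument lets us make all weights and stubbornness values in (a) positive. The lower bound therefore also holds for networks whose opinions converge.

### B. Every Constant Ratio

**Theorem 2.** *For all $k\ge1$ and $L\ge0$, there is an instance with at most $3k4^L$ users in which every seed set satisfies, for the cumulative score,*

$$\sum_{j=0}^L\frac{F_{t_j}(S)}{\mathrm{OPT}_{t_j}}\le12,\qquad t_j=2^j-1.$$

*Hence every $\alpha$-portfolio has at least $\alpha(L+1)/12$ sets.*

*Proof.* Let $\Gamma_0$ be a single user. Form $\Gamma_i$ by joining a new root to the roots of four copies of $\Gamma_{i-1}$, using paths of $2^{i-1}$ edges. Its depth is $t_i$. By induction, its size $s_i$ satisfies $4^i\le s_i\le3\cdot4^i-2^{i+1}$.

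Take $k$ copies of $\Gamma_L$. All opinions start at 0, and each non-root user copies her parent. Then $F_t(S)$ counts the users at most $t$ steps below a seed, so $\mathrm{OPT}_{t_j}\ge k4^j$.

Each user $u$ is, for some $i$, either the root of a copy of $\Gamma_i$ or an interior user of the path just above one. Her subtree has at most $s_i+2^i\le3\cdot4^i$ users. If $j<i$, then $t_j<2^{i-1}$, so she has at most four descendants at each distance up to $t_j$. Therefore

$$\sum_j4^{-j}F_{t_j}(\{u\})\le\sum_{j<i}4\cdot2^{-j}+\sum_{j\ge i}3\cdot4^{i-j}\le12.$$

Summing over $u\in S$ proves the claim. ∎

## IV. Cumulative Score: Small Portfolios

### A. Every Ratio Below 3/4

We maintain a distribution over seed sets and change it rarely. Although the score is not monotone in $t$, the following proof uses a potential that is.

**Theorem 3.** *Fix the weights, the stubbornness values, $k$, and $0<\varepsilon<3/4$. There is one family of at most $1+5\varepsilon^{-2}\ln(n/k)$ seed sets that is a cumulative $(3/4-\varepsilon)$-portfolio for every vector of initial opinions.*

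*Proof.* For a distribution $\mu$ over seed sets, put

$$c=\mathbb E_{S\sim\mu}C_t^S,\qquad\Phi_t(\mu)=\langle c-c^2/2\rangle.$$

Then $\Phi_t(\mu)$ is non-decreasing in $t$ and at most $\min(H_t,n/2)$.

Start with $\mu$ concentrated on any seed set, so that $\Phi_0=k/2$. Process $t=0,1,2,\dots$ in order. While some $S$ satisfies

$$\langle(1-c)(C_t^S-c)\rangle>\varepsilon H_t,\tag{3}$$

multiply $\mu$ by $1-\varepsilon/2$ and add mass $\varepsilon/2$ at $S$.

Since $\langle(C_t^S-c)^2\rangle\le\langle C_t^S+c\rangle\le2H_t$, an update raises $\Phi_t$ by at least

$$\frac\varepsilon2\cdot\varepsilon H_t-\frac{\varepsilon^2}8\cdot2H_t=\frac{\varepsilon^2}4H_t\ge\frac{\varepsilon^2}4\Phi_t.$$

So there are at most $\ln(n/k)/\ln(1+\varepsilon^2/4)\le5\varepsilon^{-2}\ln(n/k)$ updates over all horizons together. Our family consists of the initial set and the sets added. Its construction does not involve $b$.

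For $Y,c\in[0,1]$ and $C\in\{0,1\}$, we have

$$Y+(1-Y)c+(1-c)(C-c)\ \ge\ \tfrac34\big(Y+(1-Y)C\big).\tag{4}$$

Both sides are affine in $Y$, so it suffices to check $Y\in\{0,1\}$. If $Y=C=0$, the left side is $c^2$. If $Y=C=1$, it is at least 1. Otherwise it is $1-c+c^2\ge3/4$.

Now fix $t$ and $b$, and take $\mu$ as it stands after $t$ is processed. Apply (4) with $Y=Y_t$ and $C=C_t^{S^*}$, where $S^*$ is optimal. Since (3) fails for $S^*$,

$$\mathbb E_{S\sim\mu}F_t(S)\ge\tfrac34\mathrm{OPT}_t-\varepsilon H_t\ge(\tfrac34-\varepsilon)\mathrm{OPT}_t.$$

Some set in the support of $\mu$ is therefore good. ∎

### B. An Efficient Algorithm

Testing (3) is a maximum coverage problem. A concave relaxation avoids it and retains the ratio of [1] up to $\varepsilon$.

**Theorem 4.** *Given rational weights and stubbornness values, $k$, $T$ and $0<\varepsilon<1/2$, a randomized algorithm outputs $O(\varepsilon^{-4}\log(2n/k))$ seed sets. Its expected time is polynomial in the input size, $T$ and $1/\varepsilon$. With probability at least $1-2^{-n}$, the output is a cumulative $(1-1/e-\varepsilon)$-portfolio for $0,\dots,T$, for all initial opinions simultaneously.*

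*Proof.* Let $\eta=\varepsilon/12$.

**(1) Sampling.** Draw $\lambda=\lceil\eta^{-2}n(2n+\ln(T+1))\rceil$ walks of length $T$ from each user, and give each weight $1/\lambda$. For fixed $t,S,b$, the empirical score errs by more than $\eta$ with probability at most $2e^{-2\eta^2\lambda/n}$. Take a union bound over $t$, $S$ and $b\in\{0,1\}^V$. Scores are affine in $b$, so with probability at least $1-2^{-n}$ all errors are at most $\eta$, for all $b\in[0,1]^V$.

Since $\mathrm{OPT}_t\ge1$, sampling costs at most $2\eta$ in the ratio. From now on, all quantities refer to the sampled walks. They still satisfy (2).

**(2) Epochs.** For $x\in[0,1]^V$ with $\sum_vx_v=k$, let $\xi_t$ be the sum of $x_v$ over the distinct users visited by time $t$. The function $\Psi_t(x)=\langle1-e^{-\xi_t}\rangle$ is concave in $x$ and non-decreasing in $t$. Its maximum satisfies

$$(1-1/e)H_t\le\Psi_t^*\le H_t.$$

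The first inequality comes from integral $x$, and the second from Fact 1.

By convex optimization, find $x_t$ with $\psi_t:=\Psi_t(x_t)\ge(1-\eta^2)\Psi_t^*$ for each $t\le T$. Begin an epoch at time 0. Begin a new one at $t$ whenever $\psi_t>(1+\eta^2)\psi_s$, where $s$ is the start of the current epoch. There are $O(\eta^{-2}\log(2n/k))$ epochs. For $t$ in the epoch of $s$, and $x=x_s$,

$$\Psi_t^*-2\eta^2H_t\le\Psi_s(x)\le\Psi_t(x)\le\Psi_t^*.\tag{5}$$

**(3) The fractional guarantee.** Fix such a $t$ and any $b$. Write $Y=Y_t$, $\xi=\xi_t$, and $C=C_t^{S^*}$ for an optimal $S^*$. Put

$$G=\big(e^{-\xi}-e^{-(1-\eta)\xi-\eta C}\big)/\eta.$$

The point $(1-\eta)x+\eta\mathbf 1_{S^*}$ is feasible, so (5) gives $\langle G\rangle\le2\eta H_t$. We claim that

$$Y+(1-Y)(1-e^{-\xi})+G\ge(1-1/e-\eta)\big(Y+(1-Y)C\big).$$

For $Y=0$, convexity of the exponential gives $G\ge e^{-\xi}-e^{-C}$, which suffices. For $Y=1$, use

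$$G\ge-\xi e^{-(1-\eta)\xi}\ge-\frac1{e(1-\eta)}\ge-\frac1e-\eta.$$

Both sides are affine in $Y$, so the claim follows.

Put $u=1-e^{-\xi_s}$. By (5), replacing $1-e^{-\xi_t}$ with $u$ costs at most $2\eta^2H_t\le\eta H_t$. Hence

$$\langle Y+(1-Y)u\rangle\ge(1-1/e-4\eta)\mathrm{OPT}_t.\tag{6}$$

**(4) Rounding.** Round $x$ independently $\lceil\eta^{-2}\rceil$ times using Fact 1. Let $\bar c$ be the average of the resulting indicators $C_s^S$, and let $c\ge u$ be its expectation. Redraw the batch until

$$\langle\min(\bar c-u,\eta)\rangle\ge-5\eta\psi_s,\tag{7}$$

and add its sets to the output.

To bound the number of draws, use $\min(a,\eta)\ge a-a^2/(4\eta)$. The left side of (7) is then at least $-Z$, where

$$Z=|\langle\bar c-c\rangle|+\langle(\bar c-c)^2\rangle/(4\eta).$$

Independence of the roundings gives $\mathbb EZ\le\eta H_s+\eta H_s/4$. Since $H_s\le2\psi_s$, Markov's inequality shows that a batch passes with probability at least $1/2$.

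Finally, $(1-Y)(\bar c-u)+\eta Y\ge\min(\bar c-u,\eta)$. By (2) and (7), we get $\langle(1-Y)(\bar c-u)\rangle\ge-6\eta\,\mathrm{OPT}_t$. Combine this with (6) and $C_t^S\ge C_s^S$. The average score of the batch at $t$ is at least $(1-1/e-10\eta)\mathrm{OPT}_t$. Adding the sampling loss proves the theorem. ∎

**Remark.** A uniformly random member of a constant-ratio portfolio from Theorem 3 has expected ratio $\Omega(1/\log n)$ at every horizon. By Theorem 2, this order is optimal for a single random seed set.

## V. Plurality and Copeland Scores: Lower Bounds

For these scores we let the competitor's opinions vary, since the target's seeds cannot affect them. Write $[q]=\{0,\dots,q-1\}$.

**Definition 2.** A *$(k,q)$-display* is a network of $m\ge k$ non-stubborn users with initial opinions $y^{(0)}\in[1/4,3/4]^m$, together with probability vectors $\nu_{j,a}$ on its users, for $1\le j\le k$ and $a\in[q]$. We call $\nu_{j,a}\cdot y^{(s)}$ a *reading* at time $s$. For every word $w\in[q]^k$, there must be a time at which reading $(j,a)$ is below $1/2$ if $a=w_j$ and above $1/2$ otherwise.

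**Lemma 2.** *Let $0<\alpha\le1$ and $q=\lceil4^{2/\alpha}\rceil$. A $(k,q)$-display on $m$ users yields a plurality instance and a Copeland instance, each with $O_\alpha(m)$ users, whose $\alpha$-portfolios have at least $2^k$ sets. Each has two candidates with common weights and stubbornness values. If all readings always lie in $\{1/4,3/4\}$, both have margin $1/16$.*

*Proof.* Display users start with opinion 1 of the target and $y^{(0)}$ of the competitor. They always prefer the target.

For each $(j,a)$, add a hub with no in-neighbors and $D=\lceil4m/(\alpha k)\rceil$ followers. Hubs and followers start with opinion 0 of the target and $1/2$ of the competitor. A follower has stubbornness $1/2$, gives weight $1/2$ to her hub, and gives weights $\nu_{j,a}/2$ to the display. There are $n_1=m+qk(D+1)=O_\alpha(m)$ users.

Consider an unseeded follower at time $s+1$. Her opinion of the target is $1/2$ if her hub is seeded, and $1/4$ otherwise. Her opinion of the competitor is

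$$\tfrac38+\tfrac14\,\nu_{j,a}\cdot y^{(s)}\in[\tfrac7{16},\tfrac9{16}].$$

So she prefers the target exactly when her hub is seeded and her reading is below $1/2$. All other comparisons have a gap of at least $1/4$, which gives the margin claim.

**Plurality.** Let $S_w$ be the set of hubs $(j,w_j)$. One step after $w$ is displayed,

$$F(S)\le m+k+D|S\cap S_w|,\tag{8}$$

with equality for $S=S_w$. Since $m+k\le2m\le\alpha Dk/2$, an $\alpha$-good set has $|S\cap S_w|\ge\alpha k/2$.

For uniform $w$, any $i$ given users all lie in $S_w$ with probability at most $q^{-i}$. A fixed $S$ has $2^k$ subsets, so it is good for at most a $2^kq^{-\alpha k/2}\le2^{-k}$ fraction of the words.

**Copeland.** Add $n_1+1-2(m+k+Dk)$ isolated users with opinion 1 of the target and $1/2$ of the competitor. This number lies between 0 and $n_1$. One step after $w$ is displayed, no user is tied. The target then wins exactly when it has at least $m+k+Dk$ votes among the original users. By (8), only $S_w$ achieves this. Every portfolio must contain all $q^k$ sets $S_w$. ∎

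**Theorem 5.** *Fix $0<\alpha\le1$ and a number $r\ge2$ of candidates. For plurality and for Copeland, there are instances with at most $n$ users whose $\alpha$-portfolios need*

*(a) $\exp(\Omega(\sqrt{n\log n}))$ sets, with margin $1/16$;*

*(b) $\exp(\Omega(n))$ sets, with no margin requirement.*

*Proof.* Duplicating the competitor handles $r>2$. It remains to build displays for the $q$ of Lemma 2.

**(a)** Take $R=\lceil x/(2\ln x)\rceil$ primes in $(x,2x]$. For each prime $p$, take one cycle on $\mathbb Z_p$ in which user $j$ copies user $j+1$. Let $\ell=\lfloor\ln x/(2\ln q)\rfloor$.

For large $x$, each cycle has room for $q^\ell$ disjoint blocks of $q\ell$ consecutive users, one block for each $u\in[q]^\ell$. Position $(i,a)$ of that block starts at $1/4$ if $u_i=a$. All other users start at $3/4$.

The readings are the opinions of the first $q\ell$ users of each cycle. By the Chinese remainder theorem, any choice of one block per cycle appears there at some time. This is a display with $k=R\ell=\Theta(x)$ and $m=O(x^2/\log x)$. Take $x=\Theta(\sqrt{n\log n})$.

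**(b)** For real $\psi$, the numbers $p_\psi(i)=\frac13(1+\cos(\psi-2\pi i/3))$ form a probability vector on $\mathbb Z_3$. The product formula for cosines gives

$$\sum_{i\in\mathbb Z_3}p_\psi(i)\cos(\chi+2\pi i/3)=\tfrac12\cos(\chi+\psi).\tag{9}$$

Let $\phi_0=0$ and $\phi_j=2\pi/q^j$ for $1\le j\le k$. Take $k+1$ triangles. User $(j,i)$ starts at $\frac12+\frac14\cos(2\pi i/3)$ and gives weight $p_{\phi_j}(i')$ to user $(j,i+i')$. By (9),

$$y^{(s)}(j,i)=\tfrac12+2^{-s-2}\cos(s\phi_j+2\pi i/3).$$

Let $\nu_{j,a}$ equal $\frac12p_{\pi/q}$ on triangle 0 and $\frac12p_\psi$ on triangle $j$, where $\psi=\pi+\phi_j/2-(2a+1)\pi/q$. By (9) again, its reading is

$$\tfrac12+2^{-s-4}\Big[\cos\tfrac\pi q-\cos\Big((s+\tfrac12)\phi_j-\tfrac{(2a+1)\pi}q\Big)\Big].$$

This is below $1/2$ exactly when the fractional part of $(s+\frac12)/q^j$ lies in $(a/q,(a+1)/q)$. Equivalently, the $j$-th lowest base-$q$ digit of $s$ is $a$. The endpoints never occur, so otherwise the reading is above $1/2$. The times $s<q^k$ display all words, using $3(k+1)$ users. ∎

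## VI. Upper Bounds for Ratios Close to One

The trivial bound $2^n$ matches Theorem 5(b). For the remaining entries of Table I, we group horizons that give nearly the same opinions. Let $N=2n$ be the size of $P$. Let $g(n)$ be Landau's function, the largest least common multiple of positive integers whose sum is at most $n$.

**Lemma 3.** *There is an integer $1\le M\le g(n)$ such that every eigenvalue $\mu$ of $P^M$ satisfies $|1-\mu|\le K(1-|\mu|)$, where $K=64N^4$. For undirected networks, $M=2$ works.*

*Proof.* Put $\kappa=2/K$, and call an eigenvalue $\lambda$ of $P$ *slow* if $|\lambda|\ge1-\kappa$. If $\lambda$ is not slow, then $\lambda^M$ satisfies the inequality for every $M\ge1$.

For a slow $\lambda$, choose a right eigenvector $f$ and a state $v_\lambda$ with $f(v_\lambda)=\|f\|_\infty=1$. For the walk from $v_\lambda$, the process $Z_s=\lambda^{-s}f(X_s)$ is a martingale, and

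$$\mathbb E|Z_N-1|^2\le(1-\kappa)^{-2N}-1\le4N\kappa.$$

By Doob's inequality, $|Z_s-1|<1/(2N)$ for all $s\le N$, except with probability $16N^3\kappa=1/(2N)$.

Now choose one successor for every state, independently according to $P$. Up to its first repetition, the path of successors from $v_\lambda$ has the law of the walk. That repetition occurs within $N$ steps. By a union bound, we can fix successors for which the estimate holds up to the first repetition, for all slow $\lambda$.

Let $M$ be the least common multiple of the cycle lengths of this successor map. Its cycles are disjoint, and those longer than 1 lie in $V$. Hence $M\le g(n)$.

Suppose the path from $v_\lambda$ closes a cycle of length $\ell$. Then $\lambda^\ell=Z_s/Z_{s+\ell}$ for some $s$, so $\lambda^\ell=e^{-a+\mathrm i\theta}$ with $a\ge0$ and $|\theta|\le\pi/(2N)$. Fact 2, applied to $P^\ell$, gives

$$e^a\ge\cos\theta+\tan(\pi/N)\sin|\theta|\ge1+|\theta|/N.$$

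Thus $|\theta|\le2Na$. Since $\ell$ divides $M$, we have $\lambda^M=e^{-a'+\mathrm i\theta'}$ with $|\theta'|\le2Na'$. Using $a'e^{-a'}\le1-e^{-a'}$,

$$|1-\lambda^M|\le1-e^{-a'}+e^{-a'}|\theta'|\le(1+2N)(1-|\lambda^M|).$$

In an undirected network, the block of $P$ on $V$ is a nonnegative diagonal matrix times a symmetric matrix. So $P$ has real eigenvalues, and those of $P^2$ lie in $[0,1]$. ∎

**Lemma 4.** *For $Q=P^M$, we have $\sum_{s\ge0}\|Q^{s+1}-Q^s\|=O(n^9)$, where $\|\cdot\|$ is the maximum absolute row sum.*

*Proof.* Let $\mu_1,\dots,\mu_J$ be the eigenvalues of $Q$ other than 1, with multiplicity. They lie in the open unit disk by Lemma 3. The eigenvalue 1 is semisimple because the powers of $Q$ are bounded. Hence $(Q-I)\prod_j(Q-\mu_jI)=0$.

Fix an entry $f(s)=Q^s(u,v)$, and put $\Delta(z)=\sum_s(f(s+1)-f(s))z^s$. By the last identity, $\Delta(z)\prod_j(1-\mu_jz)$ is a polynomial of degree less than $J$. Fact 3 therefore gives $\Delta=\sum_jc_je_j$, where

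$$e_j(z)=\frac{\sqrt{1-|\mu_j|^2}}{1-\mu_jz}\prod_{i<j}\frac{z-\bar\mu_i}{1-\mu_iz},$$

and $c_j$ is the inner product of the coefficient sequences of $\Delta$ and $e_j$.

Write $\|\cdot\|_1$ for the sum of absolute Taylor coefficients. Since $|f|\le1$, summation by parts gives $|c_j|\le\|(1-z)e_j\|_1$.

On the unit circle, the product over $i<j$ has modulus 1. There we also have $|1-z|\le|1-\mu_jz|+|1-\mu_j|\le(1+K)|1-\mu_jz|$. Thus

$$|e_j(z)|\le\frac{\sqrt{1-|\mu_j|^2}}{1-|\mu_j|},\qquad|(1-z)e_j(z)|\le(1+K)\sqrt{1-|\mu_j|^2}.$$

By Fact 4,

$$\|\Delta\|_1\le\sum_j\|(1-z)e_j\|_1\|e_j\|_1\le2N(1+\pi N)^2(1+K)=O(n^7).$$

Sum over the $N^2$ entries. ∎

**Theorem 6.** *(a) For $0<\varepsilon<1$, every instance has a cumulative $(1-\varepsilon)$-portfolio of size $O(g(n)n^{13}/\varepsilon^2)$. For undirected networks, the size is $O(n^{13}/\varepsilon^2)$.*

*(b) With a fixed number of candidates and a fixed margin $\gamma>0$, plurality and Copeland each have a 1-portfolio of size $\exp(O(\sqrt{n\log n}))$.*

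*Proof.* Fix $0<\delta<1$. Let $U_t$ be the number of distinct users visited by time $t$. The quantity $\langle U_t\rangle$ is non-decreasing and at most $n^2$. Grouping horizons by $\lfloor\langle U_t\rangle/\delta\rfloor$ gives $O(n^2/\delta)$ intervals.

Let $t$ lie in the interval that starts at $t_0$. From any user, the walk visits a new user during $(t_0,t]$ with probability at most $\delta$. By (1) and the Markov property,

$$b_v^{(t)}[S]-\mathbb E_v\big[C_{t_0}^S+(1-C_{t_0}^S)(P^{t-t_0}b)(X_{t_0})\big]\in[0,\delta].$$

Write $t-t_0=i+Ms$ with $0\le i<M$. Subdivide the interval according to $i$ and

$$\Big\lfloor\delta^{-1}\sum_{j<s}\|Q^{j+1}-Q^j\|\Big\rfloor.$$

By Lemma 4, there are $O(Mn^{11}/\delta^2)$ classes in total. Within a class, the matrices $P^{t-t_0}$ differ by at most $\delta$ in norm. So for any $t,t'$ in one class,

$$|b_v^{(t)}[S]-b_v^{(t')}[S]|\le2\delta\quad\text{for all }v\text{ and }S.$$

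**(a)** Take $\delta=\varepsilon/(4n)$, and keep an optimal set for one horizon of each class. At any other horizon of the class, it loses at most $4n\delta=\varepsilon\le\varepsilon\,\mathrm{OPT}_t$.

**(b)** Take $\delta=\gamma/5$ and the common refinement of the partitions for all candidates. Within a class, each gap between the target and a competitor changes by at most $4\delta<\gamma$, so it keeps its sign. The score of every seed set is therefore constant on the class. Keep one optimal set per class and apply Fact 5. ∎

## VII. Related Works

**Time Horizons and Uncertainty.** The problem, the scores and identity (1) are from Saha et al. [1]. Brede, Restocchi and Stein [4] show, through star networks, mean-field analysis and simulation, that the best targets in the voter model change with the horizon. Robust formulations have been studied for influence maximization [5] and for opinion maximization [6]. Tu, Neumann and Gionis [7] study FJ adversaries who increase discord without knowing the initial opinions. Our question differs in asking how many solutions are needed to serve all horizons.

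**Portfolios.** We take the notion from Gupta, Moondra and Singh [8], who trade size against approximation for families of fairness objectives. Logarithmic portfolios for top-$k$ norms follow from geometric bucketing, an idea they trace to Goel and Meyerson.

**Techniques.** The last step of Lemma 1 is the usual proof of the Johnson bound, and Theorem 1 uses a concatenated Chinese remainder code [9]. Prime-length cycles and Landau's function are classical for unary automata [10], including probabilistic ones [11]. Embedding linear recurrences in Markov chains is also known [12].

Theorem 3 uses Frank–Wolfe steps, and Theorem 4 uses the concave coverage relaxation of Dughmi, Roughgarden and Yan [13]. Szehr, Reeb and Wolf [14] earlier applied rational function spaces, as in Lemma 4, to the convergence of Markov chains.

## VIII. Conclusions

For the cumulative score, the ratio of [1] can be kept, up to $\varepsilon$, with logarithmically many seed sets chosen without knowing the horizon or the initial opinions. The limit for such families is $3/4$, regardless of running time. For plurality and Copeland, no constant ratio is possible with polynomially many sets.

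We have not determined the portfolio size at exactly $3/4$. Above $3/4$, a factor $\sqrt{\log n}$ remains between the exponents of our cumulative bounds. Our undirected example uses widely varying weights, and the unweighted case is open.

## Appendix: Known Results Used

**Fact 1** (dependent rounding [15]). Given $x\in[0,1]^V$ with integer sum $k$, one can sample in polynomial time a set $S$ of size $k$ such that $\Pr(S\cap A=\emptyset)\le\prod_{v\in A}(1-x_v)$ for all $A\subseteq V$.

**Fact 2** (Dmitriev–Dynkin; see [16]). For $N\ge3$, every eigenvalue $\mu$ of an $N\times N$ stochastic matrix satisfies $\operatorname{Re}\mu+\tan(\pi/N)|\operatorname{Im}\mu|\le1$.

**Fact 3** (Takenaka–Malmquist; see [17]). If all $|\mu_j|<1$, the functions $e_1,\dots,e_J$ in Lemma 4 are an orthonormal basis of $\{p(z)/\prod_j(1-\mu_jz):\deg p<J\}$, under the $\ell_2$ inner product of Taylor coefficients.

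**Fact 4.** Let $f$ be a quotient of polynomials of degree at most $N$, with no pole in the closed unit disk. Then $\|f\|_1\le(1+\pi N)\max_{|z|=1}|f(z)|$. This combines Hardy's inequality [18], $\|f\|_1\le|f(0)|+\frac12\int_{|z|=1}|f'|\,|dz|$, with Spijker's lemma [19], which bounds the integral by $2\pi N\max_{|z|=1}|f|$.

**Fact 5** (Landau [20]). $\ln g(n)=(1+o(1))\sqrt{n\ln n}$.
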